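# THE ASYMPTOTIC COST OF REDUCING BIAS IN ESTIMATING ROOTS OF SMOOTH REGRESSION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Summary

The mean of the roots of $K$ unrelated regression equations is to be estimated from $n$ sequentially chosen observations. The roots lie in a known interval, the regression functions lie between known linear bounds and have known smoothness $s>1$ at their roots, and the errors have a known bound on their variance.

We find the asymptotic minimax mean square error, constant included. When $K=n^\kappa$ with $1-s^{1-k}<\kappa<1-s^{-k}$, it is $(2k-1)^2$ times the value given by Venter's efficient variance. The loss therefore runs through the odd squares $1,9,25,\dots$. When $K\ge n$ the factor is $(2\log\log n/\log s)^2$, or $(2\log^*n)^2$ for analytic functions. Corresponding factors give the least mean square error for a single root under uniform bounds on the bias and the expected sample size. The procedures do not require the slopes to be known. The lower bounds hold for all sequential procedures, even with known slopes and normal errors.

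## 2. Introduction

At any chosen level $x$ an experimenter can observe a response $Y(x)$ with mean $M(x)$ and variance $\sigma^2$. The aim is to locate the zero $\theta$ of $M$. Sacks [17] showed that after $n$ observations the procedure of Robbins and Monro [16] has asymptotic variance $\sigma^2/\alpha^2n$, provided that its gain is matched to the slope $\alpha=M'(\theta)$. Venter [20] reached this variance without knowing $\alpha$, by estimating it during the experiment. Lai and Robbins [10] did so by least squares, and Polyak and Juditsky [14] by averaging.

Venter noted that his estimate of $\theta$ is biased, and that lowering the bias harms his estimate of the slope. We ask how much precision *any* procedure must give up in order to lower the bias.

The question matters whenever estimates are averaged, since averaging does not reduce bias. Suppose, as in a bioassay with $K$ subjects, that there are regression functions $M_1,\dots,M_K$ with roots $\theta_i$ and slopes $\alpha_i$. We want $\bar\theta=K^{-1}\sum\theta_i$, and have $n$ observations in all. For fixed $K$, Venter's procedure with the best allocation gives the asymptotic variance

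$$\tau^2/n,\qquad\text{where}\quad \tau=K^{-1}\sum_{i=1}^K\sigma/\alpha_i. \tag{1}$$

When $K$ grows with $n$, the $M_i$ are incidental parameters in the sense of Neyman and Scott [13]. Put

$$\ell(x)=\frac{\log\log(e+x)}{\log s}\quad(1<s<\infty),\qquad \ell(x)=\log^*x\quad(s=\infty). \tag{2}$$

Here $s=\infty$ is the analytic case, and $\log^*x$ is the number of logarithms needed to bring $x$ down to 1 or less. Under the conditions of Section 3, Theorems 2 and 3 show that the minimax ratio of mean square error to (1) behaves as follows.

| Number of equations | Asymptotic minimax ratio |
|---|---|
| $K=n^\kappa$, $\ 0\le\kappa<1-1/s$ | $1$ |
| $K=n^\kappa$, $\ 1-s^{1-k}<\kappa<1-s^{-k}$, $\ s<\infty$ | $(2k-1)^2$ |
| $K\ge n$ | $4\ell(n)^2$ |

Theorem 4 treats one equation, with expected sample size at most $n$. Requiring a bias of at most $n^{-\lambda}$ throughout the class multiplies Venter's variance by $(2k-1)^2$ when $s^{k-1}<2\lambda<s^k$. For fixed $n$, requiring a bias of at most $\delta\to0$ multiplies it by $4\ell(1/\delta)^2$.

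The odd squares have a simple explanation. A run of $m$ observations cannot concentrate its levels closer than about $m^{-1/2}$ to the root. It therefore misses narrower features of $M$, which can move the root by about $m^{-s/2}$. Their average effect must be measured by longer runs on a few of the equations. This measurement is a difference between responses inside and outside the narrow region, so it costs two units of standard error where the first estimate cost one. The longer runs miss still narrower features, and the argument repeats.

The closest earlier result is that of Asi, Carmon, Jambulapati, Jin and Sidford [1]. For strongly convex problems, without smoothness, they obtain bias $\delta$ with a product of variance and expected cost of order $\log^2(1/\delta)$. We know of no earlier improvement of this order under smoothness when every observation carries a fresh error. Blanchet and Glynn [2], and Blanchet, Glynn and Pei [3], obtain exactly unbiased estimates in a different model, in which whole sample functions can be minimized. Low-order bias corrections appear in [18] and [22], and adaptive sampling from a population of coins is studied in [11].

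Several of our tools are borrowed. Telescoping over levels is the multilevel method [8], [5], randomized as in [15]. Comparing a long run with an average of shorter ones follows [2]. Our estimate for one root is a two-stage estimate in the spirit of [19]. It uses Venter's slope estimate and the familiar device of estimating the terms of a power series from independent samples (see e.g. [9]). The lower bound starts from the integration by parts behind the van Trees inequality [6]. Lower bounds of other kinds on the trade-off between bias and variance, for fixed samples, are given in [12] and [4].

## 3. Conditions and preliminaries

The constants $0<a<b$, $B>0$, $\sigma>0$ and $1<s\le\infty$ are fixed and known. We write $Z(x)=Y(x)-M(x)$ and refer to the following conditions.

**MI:** For some $\theta\in[-1,1]$, $M(\theta)=0$ and $a\le M(x)/(x-\theta)\le b$ for all $x\ne\theta$.

**MII:** There are numbers $\alpha$ and $\alpha^{(p)}$, with $|\alpha^{(p)}|\le B^p$, such that

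$$\Big|M(\theta+y)-\alpha y-\sum_{2\le p<s}\alpha^{(p)}y^p\Big|\le|By|^s\qquad\text{for }|y|\le 1/(2B).$$

For $s=\infty$ the right side is zero.

**ZI:** $EZ(x)^2\le\sigma^2$ for all $x$.

**ZII:** $Z(x)$ is $N(0,\sigma^2)$ for all $x$.

MII is a uniform version of condition MIV of [20]. MI and MII give $a\le\alpha\le b$ and, with $s'=\min(s,2)$,

$$|M(\theta+y)-\alpha y|\le3|By|^{s'}\qquad\text{for }|y|\le1/(2B). \tag{3}$$

At each step a *procedure* chooses an equation $i$ and a level $x$, using the past and possibly an independent randomization. It then observes a variable whose conditional distribution is that of $Y_i(x)$. It stops after $N$ steps and reports an estimate $T$.

We let $n\to\infty$, with $K$ depending on $n$, in one of two ways.

*Case I.* $\log K/\log n\to\kappa$. Either $0\le\kappa<1-1/s$, and we put $k=1$; or $s<\infty$ and $1-s^{1-k}<\kappa<1-s^{-k}$ for an integer $k\ge2$.

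*Case II.*

$$\Lambda=\ell(n)-\ell(n/K)\to\infty. \tag{4}$$

Put

$$\Phi=2k-1\ \text{ in Case I},\qquad\Phi=2\Lambda\ \text{ in Case II}. \tag{5}$$

If $K\ge n$, then $\Lambda\sim\ell(n)$. For $s<\infty$, Case II holds whenever $\liminf\log K/\log n\ge1$, so the only limits $\kappa$ left out are the jump points $1-s^{-k}$, $k\ge1$.

The letter $C$ denotes constants that depend only on $a,b,B,\sigma,s$ and on auxiliary numbers held fixed in a proof. All order symbols are uniform over the equations considered.

**LEMMA 1.** *Assume MI and ZI. Let $X_1=0$ and $X_{j+1}=X_j-Y_j/(aj+b)$, where $Y_j$ is observed at $X_j$. Then $E(X_{q+1}-\theta)^2\le C/q$.*

PROOF. By MI, $1-M(x)/\{(x-\theta)(aj+b)\}$ lies between $0$ and $1-a/(aj+b)$. Hence

$$(aj+b)^2E(X_{j+1}-\theta)^2\le(a(j-1)+b)^2E(X_j-\theta)^2+\sigma^2.$$

Now sum over $j\le q$. ∎

For a polynomial $g(y)$, let $[y^d]g$ be the coefficient of $y^d$, and let $|g|_1$ be the sum of the absolute values of the coefficients. Then $|gh|_1\le|g|_1|h|_1$.

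**LEMMA 2.** *Let $r\ge2$ be even and $y_l=r\cos\{(2l+1)\pi/(2r+2)\}$ for $0\le l\le r$, so that $y_{r/2}=0$.*

(i) *Every polynomial $P$ of degree at most $r$ satisfies $|P|_1\le2e^2\sum_l|P(y_l)|$.*

(ii) *If $g$ is a real polynomial with $|g|_1<1$, then $y=g(y)$ has a real solution $y^*\in(-1,1)$ given by*

$$y^*=\sum_{d\ge1}d^{-1}[y^{d-1}]g^d.$$

PROOF. (i) Let $\chi_j(y)=\cos(j\arccos(y/r))$. By the discrete orthogonality of the Chebyshev polynomials, $P=\sum_{j\le r}c_j\chi_j$ with $|c_j|\le2(r+1)^{-1}\sum_l|P(y_l)|$. The recursion $\chi_{j+1}=(2y/r)\chi_j-\chi_{j-1}$ gives $|\chi_j|_1\le(1+2/r)^j\le e^2$.

(ii) We have $|g(y)|<|y|$ on the complex unit circle. Lagrange's theorem ([21], Section 7.32) then says that the equation has exactly one solution inside the circle, and that the series equals it. Uniqueness makes it real. ∎

For $s<\infty$ and $t>1$, put $f_t(x)=x^t$ and $L_t=\log s/\log t$. For $s=\infty$ and $t>0$, put $f_t(x)=\exp(x^t)$ and $L_t=1$.

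**LEMMA 3.** *For fixed $p>0$, $\ell(x^p)=\ell(x)+O(1)$. For fixed $t$, all large $x$ and all $y\ge x$, the number of applications of $f_t$ needed to carry $x$ beyond $y$ is $L_t\{\ell(y)-\ell(x)\}+O(1)$.*

PROOF. For $s<\infty$, take logarithms twice. Let $s=\infty$. The first claim holds because $e^x$ eventually exceeds every power of $x$. For large $x$,

$$f_t(x)^{t/2}\ge\exp(x^{t/2}),\qquad f_t(x)^{2t}\le\exp(x^{2t}).$$

So each application raises $\log^*(x^{t/2})$ by at least one and $\log^*(x^{2t})$ by at most one. The second claim now follows from the first. ∎

## 4. The procedure

We first construct an estimate $U(m)$ of one root from $m$ observations, for large $m$. Let $r$ be the least even integer not below $(\log m)^2$ if $s<\infty$, and not below $m^{1/30}$ if $s=\infty$. Put

$$c=r^6m^{-1/2},\qquad q=\lfloor m/r^3\rfloor. \tag{6}$$

Each occurrence of $\bar Y(x)$ below is a mean of $q$ new observations at $x$.

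1. Run the recursion of Lemma 1 for $q$ steps, $8r^2+1$ times. Let $X$ be the median of the results, truncated to $[-1,1]$.
2. Form $8r^2+1$ copies of Venter's quotient $\{\bar Y(X+c)-\bar Y(X-c)\}/2c$. Let $A$ be their median, truncated to $[a,b]$.
3. For $p=1,\dots,r$, let $P_p$ be the polynomial of degree at most $r$ with values $\bar Y(X+cy_l)$ at the points $y_l$ of Lemma 2. Put $g_p(y)=y-P_p(y)/(Ac)$.
4. Take all remaining observations at $X$, and call their mean $Y^*$.

Steps 1–3 use $O(m/r)$ observations. The estimate is

$$U(m)=X-A^{-1}Y^*+c\sum_{d=2}^rd^{-1}[y^{d-1}](g_1g_2\cdots g_d). \tag{7}$$

The first two terms are a Newton step with estimated slope. The sum corrects its bias.

**THEOREM 1.** *Under MI, MII and ZI, as $m\to\infty$,*

$$E(U(m)-\theta)^2\le(1+o(1))\frac{\sigma^2}{\alpha^2m},\qquad|EU(m)-\theta|\le\beta(m), \tag{8}$$

*where*

$$\beta(m)=Cm^{-s/2}(\log m)^{14s+2}\quad(s<\infty),\qquad\beta(m)=C\exp(-m^{1/30})\quad(s=\infty). \tag{9}$$

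PROOF. By (6), $rc\to0$, $q^{-1/2}\le Ccr^{-9/2}$, and $r^3c^{s'-1}\le r^{-9/2}$ for large $m$.

Suppose each of $8r^2+1$ independent variables lies in a given interval with probability at least $3/4$. By Hoeffding's inequality, their median misses it with probability at most $e^{-r^2}$. With Lemma 1 and Chebyshev's inequality, this gives $|X-\theta|\le Cq^{-1/2}$ except with probability $e^{-r^2}$. Given such an $X$, each quotient in step 2 has mean $\alpha+O(c^{s'-1})$ by (3), and standard deviation $O(r^{-9/2})$. So, except with probability at most $2e^{-r^2}$,

$$|X-\theta|\le Ccr^{-9/2},\qquad|A-\alpha|\le Cr^{-9/2}. \tag{10}$$

Write $E'$ for expectation given $X$ and $A$. Then $P=E'P_p$ interpolates $M(X+cy)$ at the $y_l$, and the $g_p$ are conditionally independent with mean $g(y)=y-P(y)/(Ac)$. By Lemma 2(i) and ZI,

$$(E'|g_p-g|_1^2)^{1/2}\le Crc^{-1}q^{-1/2}\le Cr^{-7/2}. \tag{11}$$

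Assume (10) for the moment. All the points $X+cy$ with $|y|\le r$ are then within $2rc$ of $\theta$. Interpolation reproduces the linear part of $M$, so (3) and Lemma 2(i) give

$$|g|_1\le|1-\alpha/A|+\frac{\alpha|X-\theta|}{Ac}+Crc^{-1}(rc)^{s'}\le Cr^{-9/2}. \tag{12}$$

Since $0$ is one of the $y_l$, we have $E'(-Y^*/A)=cg(0)$. By independence and Lemma 2(ii),

$$E'U(m)=X+c\sum_{d=1}^rd^{-1}[y^{d-1}]g^d=X+cy^*+O(e^{-r}),$$

where $|y^*|<1$ and $P(y^*)=0$.

Let $\Pi(y)$ be the expansion of $M$ in MII, cut off after degree $r$ and evaluated at the level $X+cy$. For $|y|\le r$ it differs from $M(X+cy)$ by at most $\omega$, where $\omega=(2Brc)^s$ if $s<\infty$ and $\omega=2(2Brc)^{r+1}$ if $s=\infty$. Lemma 2(i) gives $|P-\Pi|_1\le Cr\omega$, and so $|M(X+cy^*)|\le Cr\omega$. By MI, $|X+cy^*-\theta|\le Cr\omega$. The conditional bias is therefore $O(r\omega+e^{-r})$. This satisfies the bound (9), and in particular is $o(m^{-1/2})$.

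The conditional variance of $Y^*/A$ is at most $(1+o(1))\sigma^2/\alpha^2m$. Replacing the factors $g_p$ by $g$ one at a time, and using independence, (11) and (12), we get

$$(E'|g_1\cdots g_d-g^d|_1^2)^{1/2}\le d(Cr^{-7/2})^d.$$

So the last term of (7) has conditional standard deviation at most $Ccr^{-7}=Cr^{-1}m^{-1/2}$. Thus (8) holds conditionally whenever (10) holds.

If (10) fails, we still have $|X|\le1$ and $A\ge a$. MI, Lemma 2(i) and (11) give $(E'|g_p|_1^2)^{1/2}\le Cr/c\le m$. Hence $E'(U(m)-\theta)^2\le m^{3r}$ for large $m$. Since $2e^{-r^2}m^{3r}\le e^{-r}$ eventually, this event does not affect (8). ∎

We next combine runs of very different lengths. Fix $t$, with $1<t<s$ if $s<\infty$ and $t=1/30$ if $s=\infty$. Then $f_t(m)\beta(m)^2\to0$. Call integers $m_1,\dots,m_k$ a *ladder* if

$$m_j\text{ divides }m_{j+1}\quad\text{and}\quad m_{j+1}\le2f_t(m_j)\qquad(1\le j<k). \tag{13}$$

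Using separate observations for every run, put $D_1=U(m_1)$ and

$$D_j=U(m_j)-\{\text{the mean of }m_j/m_{j-1}\text{ copies of }U(m_{j-1})\}\qquad(j\ge2). \tag{14}$$

For $j\ge2$, $D_j$ uses $2m_j$ observations, and $(ED_j)^2=o(1/m_j)$ as $m_1\to\infty$ by (13). Theorem 1 therefore gives, uniformly in $j\ge2$,

$$ED_j^2\le(2+o(1))\frac{\sigma^2}{\alpha^2m_j},\qquad\Big|\sum_{j=1}^kED_j-\theta\Big|\le\beta(m_k). \tag{15}$$

**THEOREM 2.** *In Case I or II there are procedures with $N\le n$, not depending on the slopes, such that*

$$E(T-\bar\theta)^2\le(1+o(1))\,\Phi^2\tau^2/n$$

*uniformly over all sets of $K$ equations satisfying MI, MII and ZI.*

PROOF. Suppose first that we have ladders, whose length $k$ may depend on $n$, with

$$m_1\to\infty,\qquad kKm_1=o(n),\qquad km_k=o(n),\qquad n\le f_t(m_k). \tag{16}$$

Carry out steps 1 and 2 with $m=m_1$ on each equation. This takes at most $Km_1$ observations. By (10) it gives $A_i\in[a,b]$ with $E|A_i-\alpha_i|\to0$ uniformly. Put

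$$p_i=A_i^{-1}\Big/\sum_lA_l^{-1},\qquad n'=\frac{n-Km_1}{2k-1},$$

and note that $p_i\ge a/(bK)$.

For each $i$, average $\lfloor n'p_i/m_1\rfloor$ new copies of $D_1$ on equation $i$. Let $T_1$ be the mean of these $K$ averages. For $j\ge2$, let $T_j$ be the mean of $\lfloor n'/m_j\rfloor$ independent copies of the following variable: choose an equation $i$ with probability $p_i$, compute $D_j$ on it, and divide by $Kp_i$. By (16), all these integer parts tend to infinity uniformly.

Let $T=\sum_jT_j$. It uses at most $Km_1+n'+2(k-1)n'=n$ observations. Given the $A_i$, the $T_j$ are independent, and the squared bias of $T$ is at most $\beta(m_k)^2=o(1/n)$. Put

$$\Gamma=\frac{\sigma^2}{K^2}\sum_i\frac1{p_i\alpha_i^2}=\sigma^2\Big(\frac1K\sum_i\frac1{A_i}\Big)\Big(\frac1K\sum_i\frac{A_i}{\alpha_i^2}\Big).$$

By (8) and (15), the conditional variance of $T_1$ is at most $(1+o(1))\Gamma/n'$, and that of each later $T_j$ is at most $(2+o(1))\Gamma/n'$. Since $E\Gamma=\tau^2+o(1)$ and $\tau\ge\sigma/b$,

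$$E(T-\bar\theta)^2\le(1+o(1))(2k-1)^2\tau^2/n. \tag{17}$$

It remains to arrange (16).

*Case I.* Choose $0<\gamma<1-\kappa$. If $s<\infty$, choose $\gamma$ and $t$ so that also $\gamma t^k>1$; this is possible because $(1-\kappa)s^k>1$. In all cases $\gamma t^{k-1}<1$. Take $m_1=\lceil n^\gamma\rceil$, and let $m_{j+1}$ be the least multiple of $m_j$ not below $f_t(m_j)$. Then (13) and (16) hold.

*Case II.* Let $K'=\min(K,\lfloor n\Lambda^{-3/2}\rfloor)$. If $K'<K$, replace the equations by a uniform random sample of $K'$ of them, drawn with replacement. The mean square change in $\bar\theta$ is at most $1/K'=o(\Lambda^2/n)$, and that in $\tau$ is $o(1)$. So it suffices to treat the $K'$ equations.

Take $m_1=\lceil n/(K'\Lambda^{5/4})\rceil$. Since $n/K'\ge\Lambda^{3/2}$,

$$m_1\ge(n/K')^{1/6}\ge\max\{\Lambda^{1/4},(n/K)^{1/6}\}.$$

As long as $m_j<n/\Lambda^2$, let $m_{j+1}$ be the least multiple of $m_j$ not below $\min\{f_t(m_j),n/\Lambda^2\}$. Let $m_k$ be the first term that is at least $n/\Lambda^2$. Lemma 3 gives $k\le L_t\Lambda+O(1)$. Also $m_k\le2n\Lambda^{-5/4}$, and $n\le f_t(m_k)$ because $\Lambda=O(\log n)$. Thus (16) holds with $K'$ in place of $K$.

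Now (17) gives the assertion with an extra factor $L_t^2$. For $s=\infty$ this factor is 1. For $s<\infty$, let $t$ increase to $s$ sufficiently slowly. ∎

## 5. Optimality of the procedure

**THEOREM 3.** *Fix $a<a'\le b'<b$, and for each $n$ let slopes $\alpha_1,\dots,\alpha_K\in[a',b']$ be given. Consider the class of all sets of $K$ equations with these slopes that satisfy MI, MII and ZII. In Case I or II, every procedure with $EN\le n$ throughout this class satisfies*

$$\sup E(T-\bar\theta)^2\ge(1-o(1))\,\Phi^2\tau^2/n,$$

*the supremum being over the class. The procedure may depend on the slopes, and $n$ need not be an integer.*

PROOF. We bound the Bayes risk for a prior that perturbs each $M_i$ at $k$ scales.

*(i) The scales.* If $s<\infty$, fix $t>s$ and then $0<\epsilon\le\frac14$ with

$$t(\tfrac12-\epsilon)\ge s(\tfrac12+\epsilon)+\epsilon.$$

If $s=\infty$, take $t=2$ and $\epsilon=\frac14$. Except in Case I with $k=1$, where they are not needed, we choose numbers $\mu_1,\dots,\mu_k$ with $\mu_{j+1}=f_t(\mu_j)$ and

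$$\mu_k\le n,\qquad\frac n{K\mu_1}\to0,\qquad\frac{k^2}{\log\mu_1}\to0. \tag{18}$$

In Case I, take $\mu_1=n^\gamma$, with $\gamma>1-\kappa$ and $t$ chosen so that $\gamma t^{k-1}<1$. In Case II, take $\mu_1=\max\{(n/K)^2,\exp(\Lambda^3)\}$, and let $k$ be the last index with $\mu_k\le n$. Then $\ell(n)-\ell(\mu_1)\sim\Lambda$. Lemma 3 gives $k\sim L_t\Lambda$, and (18) follows.

Since $L_t$ can be taken arbitrarily close to 1, it suffices in both cases to prove the bound with $2k-1$ in place of $\Phi$.

Let $h_1=a/(4\sigma)$ and $\psi_1\equiv1$. For $2\le j\le k$ put

$$h_j=\mu_j^{-1/2+\epsilon},\qquad w_j=\mu_{j-1}^{-1/2-\epsilon},\qquad\psi_j(y)=\exp(-y^2/w_j^2). \tag{19}$$

The choice of $t$ and $\epsilon$ ensures that

$$\sum_{j\ge2}h_jw_j^{-s}\le C\mu_1^{-\epsilon}\quad(s<\infty),\qquad\sum_{j\ge2}h_je^{(Bw_j)^{-2}}\le C\mu_1^{-\epsilon}\quad(s=\infty). \tag{20}$$

In either case $\sum_{j\ge2}h_j/w_j\le C\mu_1^{-\epsilon}$.

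*(ii) The prior.* Let $\eta_j$ and $v_{ij}$, for $i\le K$ and $j\le k$, be independent, with density proportional to $\exp\{-1/(1-v^2)\}$ on $(-1,1)$. Minus the logarithmic derivative of this density is $\rho(v)=2v/(1-v^2)^2$, which has moments of all orders. Put

$$u_{ij}=h_j(\eta_j+v_{ij}),\qquad\tau_i=\sigma/\alpha_i,\qquad\theta_i=\tau_i\sum_ju_{ij},$$

$$M_i(x)=\alpha_ix-\sigma\sum_ju_{ij}\psi_j(x-\theta_i). \tag{21}$$

Then

$$M_i(\theta_i+y)=\alpha_iy+\sigma\sum_{j\ge2}u_{ij}\{1-\psi_j(y)\}.$$

So $M_i$ vanishes at $\theta_i$ and has slope exactly $\alpha_i$ there. By (20), $|\theta_i|\le\frac12+o(1)$ and $M_i'=\alpha_i+o(1)$ uniformly. Thus MI holds for large $n$.

MII also holds for large $n$. For $s<\infty$, the function $e^{-z^2}$ differs from its Taylor terms of degree less than $s$ by at most $C|z|^s$ on the whole real line. So (20) makes the coefficients $\alpha^{(p)}$ and the constant in the remainder tend to zero. For $s=\infty$, (20) shows that $M_i(\theta_i+y)-\alpha_iy$ is uniformly $o(1)$ on the complex disc $|y|\le1/B$, and Cauchy's estimates apply.

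From now on $E$ and $P$ include averaging over the prior. We may assume $|T|\le1$. We may also assume that $N$ is bounded: stopping at a fixed late time changes the Bayes risk arbitrarily little, and no estimate below depends on that time. Put

$$\Delta=\bar\theta-T,\qquad V=(nE\Delta^2)^{1/2}.$$

We must show that $V\ge(1-o(1))(2k-1)\tau$.

*(iii) The scores.* Let $N_i$ be the number of observations on equation $i$. Write the $r$th of them as $M_i(X_{ir})+\sigma Z_{ir}$; in this section $r$ is only a counter. By (21), $\partial M_i/\partial u_{ij}=-\sigma\phi_{ij}$, where

$$\phi_{ij}(x)=\psi_j(x-\theta_i)+e_i(x),\qquad e_i(x)=-\tau_i\sum_lu_{il}\psi_l'(x-\theta_i). \tag{22}$$

Here $|e_i|\le\zeta$, where $\zeta=C\mu_1^{-\epsilon}$, or $\zeta=0$ if $k=1$. For $0\le m\le\infty$ put

$$S_{ij}(m)=\sum_{r\le m\wedge N_i}\phi_{ij}(X_{ir})Z_{ir},\qquad W_{ij}(m)=S_{ij}(m)+\rho(v_{ij})/h_j. \tag{23}$$

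Given the parameters, such sums are martingales when their terms are added in the order of observation, and $|\phi_{ij}|\le2$. We use Doob's inequality and Rosenthal's inequality ([7], Chapter 2). The latter bounds the fourth moment of a martingale with increments $d_l$ by $C\{E(\sum E[d_l^2\mid\text{past}])^2+\sum Ed_l^4\}$. They give

$$E\max_rS_{ij}(r)^2\le CEN_i,\qquad ES_{ij}(m)^4\le CE(N_i\wedge m)^2. \tag{24}$$

The distribution of the data preceding the first observation on equation $i$ does not involve $v_{ij}$. So the event $\{N_i\ge1\}$ is independent of $v_{ij}$. Since $\sum_iP(N_i\ge1)\le n$, every function $H\ge0$ satisfies

$$\sum_iE\,I_{[N_i\ge1]}H(v_{ij})\le n\,EH(v_{11}). \tag{25}$$

Now hold the observed responses and the randomization fixed. The chosen equations and levels, the $N_i$ and $T$ are then fixed too. The joint density of parameters and data has logarithmic derivative $-h_jW_{ij}(\infty)$ in $v_{ij}$, and $-h_j\sum_iS_{ij}(\infty)-\rho(\eta_j)$ in $\eta_j$. The prior density vanishes at $\pm1$, so integration by parts leaves no boundary terms. As $\partial\Delta/\partial u_{ij}=\tau_i/K$, we obtain

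$$E\,\Delta\Big\{\sum_iS_{ij}(\infty)+\rho(\eta_j)/h_j\Big\}=\tau, \tag{26}$$

$$E\,\Delta I_{[N_i>m]}W_{ij}(\infty)=\tau_iP(N_i>m)/K. \tag{27}$$

The same computation applies to the experiment stopped just before the $r$th observation on equation $i$, or at $N$ if there is no such observation. Let $F$ be a function of the parameters and of the data of this stopped experiment, vanishing when $N_i<r$. Then

$$E\,FW_{ij}(r-1)=h_j^{-1}E\,\partial F/\partial v_{ij}. \tag{28}$$

We use this only for square integrable $F$ with a bounded continuous derivative in $v_{ij}$, for which Fubini's theorem justifies it.

Define

$$\nu_j(m)=E\,\Delta\sum_iS_{ij}(m).$$

This measures how far the estimate relies on the first $m$ observations of each equation to detect a change at scale $j$. Since $\mu_k\le n$, we have $h_j^{-1}\le Cn^{1/2-\epsilon}$, and (26) gives

$$|\nu_j(\infty)-\tau|\le CVn^{-\epsilon}. \tag{29}$$

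If $k=1$, then $\phi_{i1}\equiv1$, so $\nu_1(\infty)\le V$ by Schwarz's inequality, and the proof is complete.

Let $k\ge2$. We shall find $0=m_0<m_1<\dots<m_k=\infty$ such that $\nu_j$ rises from nearly $0$ to nearly $\tau$ between $m_{j-1}$ and $m_j$.

*(iv) Late observations contribute little.* The sum of $(N_i\wedge m)^2/m$ over $m=1,2,4,\dots$ is at most $4N_i$. So for each $j<k$ there is a power of two $m_j\in[\mu_j,\mu_j^{1+\epsilon}]$ with

$$\sum_iE(N_i\wedge m_j)^2/m_j\le Cn/\log\mu_1. \tag{30}$$

These numbers increase with $j$, since $\mu_{j+1}>\mu_j^{1+\epsilon}$.

Fix $j<k$. Write $m=m_j$ and $R_i=I_{[N_i>m]}W_{ij}(m)$. Then

$$S_{ij}(m)=S_{ij}(\infty)-I_{[N_i>m]}W_{ij}(\infty)+R_i.$$

By (27) and the bound $\sum_iP(N_i>m)\le n/m$,

$$|\nu_j(m)-\nu_j(\infty)|\le\frac{Cn}{Km}+V\Big\{n^{-1}E\Big(\sum_iR_i\Big)^2\Big\}^{1/2}. \tag{31}$$

The $R_i$ are orthogonal, however the procedure moves between the equations. To see this, let $i\ne i'$. Let $F$ be $W_{i'j}(m)$ times the indicator that both equations receive an $(m+1)$th observation and that $i'$ receives it first. As a function of data and parameters, $F$ does not involve $v_{ij}$. So (28) with $r=m+1$ gives $EFW_{ij}(m)=0$. Adding the same identity with $i$ and $i'$ exchanged gives $ER_iR_{i'}=0$.

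It remains to bound $\sum_iER_i^2$. Since $P(N_i>m)\le E(N_i\wedge m)^2/m^2$, Schwarz's inequality, (24) and (30) give

$$\sum_iE\,I_{[N_i>m]}S_{ij}(m)^2\le C\sum_iE(N_i\wedge m)^2/m\le Cn/\log\mu_1.$$

Next, separate the cases $\rho^2\le m^\epsilon$ and $\rho^2>m^\epsilon$. By (25) and the moments of $\rho$,

$$\sum_iE\,I_{[N_i>m]}\rho(v_{ij})^2\le nm^{\epsilon-1}+nE\rho^2I_{[\rho^2>m^\epsilon]}\le Cnm^{\epsilon-1}.$$

Also $h_j^{-2}\le Cm^{1-2\epsilon}$. Hence $\sum_iER_i^2\le Cn/\log\mu_1$. With (29) and (31) this proves

$$|\nu_j(m_j)-\tau|\le\frac{CV}{(\log\mu_1)^{1/2}}+\frac{Cn}{K\mu_1}. \tag{32}$$

By (29), this also holds for $j=k$.

*(v) Early observations contribute little.* Let $j\ge2$ and $m=m_{j-1}$. The function $\Psi(y)=\int_0^y\psi_j^2$ is bounded in absolute value by $w_j$. Apply (28) at scale 1 to $F=I_{[N_i\ge r]}\Psi(\theta_i-X_{ir})$. This gives

$$\tau_iE\,I_{[N_i\ge r]}\psi_j^2(X_{ir}-\theta_i)\le w_jE\,I_{[N_i\ge r]}|W_{i1}(r-1)|.$$

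Sum over $r\le m$ and over $i$. By Schwarz's inequality, (24) and (25),

$$\begin{aligned}E\sum_i\sum_{r\le m\wedge N_i}\psi_j^2(X_{ir}-\theta_i)&\le Cw_j\Big\{\sum_iE(N_i\wedge m)^2\Big\}^{1/2}\Big\{\sum_iE\,I_{[N_i\ge1]}\max_rW_{i1}(r)^2\Big\}^{1/2}\\&\le Cw_jm^{1/2}n\le Cn\mu_1^{-\epsilon/2}.\end{aligned}$$

By (22) and the martingale property, $E\{\sum_iS_{ij}(m)\}^2\le Cn\mu_1^{-\epsilon/2}$. Therefore

$$|\nu_j(m_{j-1})|\le CV\mu_1^{-\epsilon/4}. \tag{33}$$

For $j=1$ the left side is zero.

*(vi) Conclusion.* Put

$$G=\sum_i\sum_{j=1}^k\ \sum_{m_{j-1}<r\le m_j\wedge N_i}(2\phi_{ij}-\phi_{i1})(X_{ir})\,Z_{ir}.$$

Each observation occurs exactly once in $G$. Given the parameters, its coefficient is determined before it is taken. The coefficient has the form $2\psi_j-1+e_i$, so its absolute value is at most $1+\zeta$. Thus $EG^2\le(1+\zeta)^2n$ and $E\Delta G\le(1+\zeta)V$. On the other hand,

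$$E\Delta G=2\sum_{j=1}^k\{\nu_j(m_j)-\nu_j(m_{j-1})\}-\nu_1(\infty).$$

Inserting (29), (32) and (33), we get

$$\Big\{1+\zeta+\frac{Ck}{(\log\mu_1)^{1/2}}\Big\}V\ge(2k-1)\tau-\frac{Ckn}{K\mu_1}.$$

By (18) and $\tau\ge\sigma/b$, it follows that $V\ge(1-o(1))(2k-1)\tau$. ∎

We return to a single equation. Define

$$Q(n,\delta)=\inf\,\sup\ \frac{n\alpha^2}{\sigma^2}\,E(T-\theta)^2.$$

The supremum is over all equations satisfying MI, MII and ZI. The infimum is over all procedures with $EN\le n$ and $|ET-\theta|\le\delta$ for every such equation.

**THEOREM 4.** (a) *Let $s<\infty$ and $s^{k-1}<2\lambda<s^k$ for an integer $k\ge1$; or let $s=\infty$, $\lambda>\frac12$ and $k=1$. Then*

$$Q(n,n^{-\lambda})\to(2k-1)^2\qquad\text{as }n\to\infty.$$

(b) *For $1<s\le\infty$ and fixed $n\ge1$,*

$$Q(n,\delta)\sim4\ell(1/\delta)^2\qquad\text{as }\delta\to0.$$

*Both statements remain true if the class is restricted to equations satisfying ZII with a given slope $\alpha\in(a,b)$. In particular, no procedure is unbiased throughout such a class while having expected sample size and variance bounded on it.*

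PROOF. For the lower bounds, take the restricted class. Let a procedure meet the two constraints and have mean square error at most $v$. Put

$$K=\lceil1/\{n\delta^2\log(1/\delta)\}\rceil,\qquad n^*=Kn,$$

where $\delta=n^{-\lambda}$ in (a). Apply the procedure independently to $K$ equations of slope $\alpha$, and average the estimates. The expected number of observations is at most $n^*$. The mean square error is at most

$$v/K+\delta^2=(nv+o(1))/n^*.$$

In (a), $\log K/\log n^*\to1-1/(2\lambda)$, which is Case I with the same $k$. In (b), Case II holds with $\Lambda=\ell(1/\delta)+O(1)$. Theorem 3, with $\tau=\sigma/\alpha$, gives both lower bounds.

For the upper bounds, take $t$ as in Section 4, and let $m_{j+1}$ be the least multiple of $m_j$ not below $f_t(m_j)$. Given $0<n'\le m_1$, let $\xi_j$ be independent indicators with means $n'/m_j$. Put

$$T=\sum_{j=1}^k(m_j/n')\,\xi_jD_j, \tag{34}$$

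computing $D_j$ only when $\xi_j=1$. Then $EN=(2k-1)n'$. By (15), the bias is at most $\beta(m_k)$, and each term with $j\ge2$ has variance at most $(2+o(1))\sigma^2/\alpha^2n'$.

In (a), take $n'=m_1=\lfloor n/(2k-1)\rfloor$, and if $s<\infty$ choose $t$ with $t^k>2\lambda$. The bias is $o(f_t(m_k)^{-1/2})=o(n^{-\lambda})$. The first term of (34) is $U(m_1)$. Adding the variances gives the result.

In (b), take $m_1=\lceil\ell(1/\delta)^{1/2}\rceil$. Let $k$ be the first index with $m_k\ge\delta^{-2}$, and put $n'=n/(2k-1)$. The bias is $o(\delta)$, and $k\le L_t\ell(1/\delta)+O(1)$ by Lemma 3. The first term of (34) has variance at most $2m_1/n'=o(\ell(1/\delta))/n'$. Adding the variances gives

$$Q(n,\delta)\le(4L_t^2+o(1))\,\ell(1/\delta)^2,$$

and $L_t$ can be taken arbitrarily close to 1. The last assertion follows from (b), since an unbiased procedure meets the bias constraint for every $\delta$. ∎

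## 6. Concluding remarks

1. Suppose the equations are drawn independently from an unknown population whose members satisfy MI, MII and ZI. The population mean of $\theta$ is to be estimated with $N\le n$. Let $\tau$ now be the population mean of $\sigma/\alpha$. At most $n$ equations can be examined, and the mean of $n$ roots has variance at most $1/n$. So Theorem 2 applies with $K=n$. So does the proof of Theorem 3, since with equal slopes the functions (21) are independent and identically distributed given the $\eta_j$. The minimax ratio of mean square error to $\tau^2/n$ is therefore asymptotic to $4\ell(n)^2$. Each root can be estimated at the rate $n^{-1/2}$, but their population mean cannot be estimated uniformly at that rate, even for analytic functions.

2. For $1<s\le2$, the order of the upper bound in Theorem 4(b) holds in any dimension. Suppose $\|\theta\|\le1$, $E\|Z(x)\|^2\le\sigma^2$, and, for some matrix $J$ and all $y$,

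   $$\langle M(\theta+y),y\rangle\ge a\|y\|^2,\quad\|M(\theta+y)\|\le b\|y\|,\quad\|M(\theta+y)-Jy\|\le\|By\|^s.$$

   Run the Robbins-Monro procedure from $0$ with gains $4/\{a(j+j_0)\}$, where $j_0=4b^2/a^2$. Its errors $e_j$ satisfy

   $$E\|e_{j+1}\|^2\le\Big(1-\frac4{j+j_0}\Big)E\|e_j\|^2+\frac C{j^2},\qquad\|Ee_{j+1}\|\le\Big(1-\frac2{j+j_0}\Big)\|Ee_j\|+\frac CjE\|e_j\|^s.$$

   After $m$ steps the mean square error is thus $O(1/m)$ and the bias is $O(m^{-s/2})$. Use this estimate for $U(m)$ in (34). The result has bias at most $\delta$, and the product of its variance and expected cost is $O\{(\log\log(1/\delta))^2\}$, with constants free of the dimension.

3. The functions (21) are derivatives of smooth strongly convex functions. So Theorems 3 and 4 also give lower bounds for estimating minimizers from gradients observed with independent normal errors. In particular, the unbiased estimates of [2] and [3] have no counterpart in this model with uniformly bounded variance and expected cost.

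4. We have not determined the constant at the jump points $\kappa=1-s^{-k}$ and $2\lambda=s^k$. Nor have we determined it for $s=\infty$ when $\log K/\log n\to1$ and $\Lambda$ stays bounded. The results are asymptotic, and the choices in (6) were made to simplify the proof rather than for use at moderate sample sizes.
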